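# COBYQA Can Converge to a Non-KKT Point

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the convergence of COBYQA, the derivative-free trust-region SQP method developed in Ragonneau's thesis, where its global convergence and worst-case complexity are left open. We show that the method, as specified there and with its default parameters, is not globally convergent.

We first construct an infinitely differentiable coercive function of two variables and impose one linear inequality constraint. The iterates of COBYQA converge and the trust-region radius tends to zero, yet the KKT residual equals one at every iterate and at the limit. The cause is the derivative-free symmetric Broyden update. It creates an unbounded error in the model Hessian and retains it after the interpolation set has become well-poised again. We then give an unconstrained problem on which COBYQA never terminates and has only nonstationary cluster points.

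## 1 Introduction

### 1.1 Overview and motivation

COBYQA [14] is a model-based method for *derivative-free optimization* (DFO), now distributed with SciPy. Like Powell's NEWUOA [11], BOBYQA, and LINCOA, it interpolates at $2n+1$ points and changes the model Hessian as little as possible in the Frobenius norm [9]. The first research direction proposed in [14, § 8.2] is to establish its global convergence and worst-case complexity, which is expected there to be possible with existing techniques. The method is still described as lacking theoretical guarantees in [5].

The available theory concerns modified methods. Conn, Scheinberg, and Vicente [3] use criticality steps and certified models. Powell [13] analyzes methods with $n+1$ interpolation points. The recent analyses of Chaudhry, Scheinberg, and Sun [1, 2] come closest to Powell's algorithms, but they test poisedness and assume bounded model Hessians. Trust-region theory tolerates Hessians that grow slowly [12, 6], and it is natural to hope that the update of [9] stays within such limits.

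On the negative side, Scheinberg and Toint [15] showed that a model-based method can fail if it ignores the geometry of its interpolation set. COBYQA does not ignore it. Counterexamples are also known for coordinate search [8], the Nelder–Mead method [7], BFGS [4], and trust-region methods that accept any decrease [16]. From [8, 4, 16] we borrow the idea of prescribing a trajectory and then fitting a function to it. We know of no earlier example in which COBYQA, or one of Powell's solvers with quadratic models, provably converges to a nonstationary point.

### 1.2 Contributions of the paper

1. *Convergence to a non-KKT point.* Theorem 4.1 gives a smooth problem with one linear constraint on which COBYQA converges to a point whose KKT residual is one. The same problem works for every final trust-region radius $10^{-i}$. Hence no complexity bound for finding approximate KKT points can hold.
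2. *An instability of the symmetric Broyden update.* In this example, the resolution $\delta$ is reduced only on interpolation sets of one fixed poised shape. Nevertheless, the model Hessian grows at least like $\delta^{-3/2}$. The usual boundedness assumption is therefore false for COBYQA, and checking poisedness before reducing $\delta$ does not prevent the failure.
3. *Nontermination without constraints.* Theorem 5.1 gives a second, independent failure in one variable.

### 1.3 Organization and notations

Section 2 recalls the method. Section 3 describes its behavior on interpolation sets with three collinear points. Sections 4 and 5 present the two examples, and Section 6 discusses future research.

The norm $\|\cdot\|$ is Euclidean, $x^k$ is the $k$th iterate, and $\hat f$ is the current model of $f$. Iteration numbers are omitted when possible, and a superscript $+$ marks an updated quantity.

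## 2 The COBYQA method

We recall the rules of [14, Chs. 5 and 6], with their default parameters, for problems that have no bounds and at most one linear inequality constraint. The method maintains a set $\mathcal Y$ of $2n+1$ points, a trust-region radius $\Delta$, and a *resolution* $\delta\le\Delta$. The iterate is the best point of $\mathcal Y$ for a merit function, which equals $f$ at feasible points and is at least $f$ elsewhere.

Let $W(\mathcal Y)$ be the KKT matrix of the interpolation problem [14, (2.4.4)]. Replacing a point of $\mathcal Y$ has a *denominator* $\sigma$ [10], which equals $\det W(\mathcal Y^+)/\det W(\mathcal Y)$.

**(R1) Models.** Initially, $\delta=\Delta=\Delta^0$, the set $\mathcal Y$ consists of $x^0$ and $x^0\pm\Delta^0e_i$, and $\hat f$ is the least Frobenius norm interpolant. After each replacement of a point, $\hat f^+$ is the interpolant that minimizes $\|\nabla^2\hat f^+-\nabla^2\hat f\|_{\mathsf F}$ [14, § 2.4.3].

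**(R2) Trial step.** Without constraints, the step $d$ is a truncated conjugate gradient step of radius $\Delta$. With a linear constraint and a feasible iterate, the normal step is zero, and $d$ is given by the active-set variant [14, Alg. 6.3] with radius $\Delta/\sqrt2$ [14, § 5.2.3].

**(R3) Short steps.** If $\|d\|<\Delta/2$, then $f$ is not evaluated and $\Delta$ is halved. A geometry step follows if some point of $\mathcal Y$ is at distance at least $\Delta^+$ from the iterate.

**(R4) Other steps.** Otherwise, $x^k+d$ replaces the point $y\in\mathcal Y$ that maximizes $|\sigma|\,\|y-x^k\|^4$. With $\rho$ denoting the trust-region ratio,

$$
\Delta^+=\begin{cases}\Delta/2, & \text{if } \rho\le0.1,\\ \|d\|, & \text{if } 0.1<\rho\le0.7,\\ \min\{\sqrt2\Delta,\,2\|d\|\}, & \text{otherwise.}\end{cases}
$$

Here and in (R3), a new radius not exceeding $1.4\delta$ is set to $\delta$.

**(R5) Resolution.** Suppose that $\Delta=\delta$, $\rho\le0.1$, and all points are within $2\delta$ of the new iterate. Then the method stops if $\delta$ equals the final radius $\delta^\infty$, and reduces $\delta$ otherwise. If $\Delta^0/\delta^\infty$ is a power of ten, every reduction divides $\delta$ by ten. We write $\delta^\infty=0$ for the run that does so without ever stopping.

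**(R6) Geometry step.** This step is also taken if $\rho\le0.1$ and some point is farther than $\max\{\Delta^+,2\delta^+\}$ from the new iterate. It removes the farthest point, whose Lagrange polynomial we denote by $L$. The new point lies within $\bar\Delta=\max\{\Delta^+/10,\delta^+\}$ of the iterate and is selected from three candidates:

- a Cauchy step for $|L|$;
- a maximizer of $|L|$ on the lines joining the iterate to the other points;
- a Cauchy step for $|L|$ in the null space of the working set.

Of the first two, the one with the larger $|\sigma|$ is kept. The third can replace it only if its $|\sigma|$ is at least a tenth as large.

COBYQA has two further rules. It reduces $\delta$ after several consecutive short steps, and it resets the model after three consecutive iterations with $\Delta=\delta$ and $\rho\le0.01$. Neither situation occurs below.

We work in exact arithmetic and without limits on the numbers of evaluations and iterations. Exactly one tie occurs in our examples, between $x^0\pm\Delta^0e_2$ in the first geometry step of Section 4. We assume that $x^0-\Delta^0e_2$ is removed. For the opposite convention, reflect the problem in the first axis.

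## 3 Interpolation sets with three collinear points

In this section and the next one, we consider the problem

$$
\min_{x\in\mathbb R^2}\ f(x)=f_1(x_1)+f_2(x_2)\quad\text{s.t.}\quad -x_2\le0, \tag{3.1}
$$

where $f_2(t)=-t$ for all $t$ below some positive number. The constraint is supplied as a linear inequality, not as a bound. No point of the axis $\{x_2=0\}$ is a KKT point.

We call a state of the method *axial* if $\mathcal Y$ consists of

- three points on the axis, one of which is the iterate $x^k=(c,0)$, and
- two points $p^i=(a_i,t_i)$ off the axis, at which $f$ exceeds $f(x^k)$.

The abscissae of the first three points are the *nodes*. The points $p^i$ cannot become the iterate, whatever the penalty parameter is. The model can be written as

$$
\hat f(x)=q(x_1)+x_2\,[\ell(x)-1],
$$

where $q$ is the quadratic interpolant of $f_1$ at the nodes and $\ell$ is affine. The remaining interpolation conditions are

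$$
\ell(p^i)=\frac{e(p^i)}{t_i},\qquad\text{where}\quad e(a,t)\overset{\text{def}}{=}f(a,t)+t-q(a). \tag{3.2}
$$

Note that $e(a,t)=f_1(a)-q(a)$ if $t<0$. The value $\ell(x^k)$ is the error in the normal derivative of the model. When it exceeds one, the model wrongly indicates that leaving the axis increases $f$.

### 3.1 The determinant of the interpolation system

**Lemma 3.1.** *If $\mathcal Y=\{(\xi_1,0),(\xi_2,0),(\xi_3,0),(a_1,t_1),(a_2,t_2)\}$, then*

$$
|\det W(\mathcal Y)|=\frac14\prod_{i<j}(\xi_i-\xi_j)^2\,(t_1t_2)^2\,\big[2(a_1-a_2)^2+(t_1-t_2)^2\big].
$$

*Proof.* Let $X$ and $B$ have the rows $(1,y_1,y_2)$ and $(y_1^2,\sqrt2y_1y_2,y_2^2)$, respectively, for $y\in\mathcal Y$. Then

$$
W=\begin{bmatrix}\frac12BB^{\mathsf T}&X\\X^{\mathsf T}&0\end{bmatrix}.
$$

Reduction to the null space of $X^{\mathsf T}$ and the Cauchy–Binet formula give $|\det W|=\frac14\sum_S(\det[X\ B_S])^2$, where $S$ ranges over the pairs of columns of $B$. The pair that omits the first column contributes zero. The other two determinants are block triangular. Up to sign, they equal the Vandermonde determinant of the $\xi_i$ times $\sqrt2\,t_1t_2(a_1-a_2)$ and $t_1t_2(t_1-t_2)$. ∎

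### 3.2 Trust-region steps

**Lemma 3.2.** *Consider an axial state with $\ell(x^k)>1$ and $q'(c)\neq0$. The trial point is $(z,0)$, where $z$ is reached by descending $q$ from $c$ until its minimizer or the distance $\Delta/\sqrt2$ is attained. If the step is not short, then*

$$
\rho=\frac{f_1(c)-f_1(z)}{q(c)-q(z)},
$$

*and $z$ replaces the node $\xi\ne c$ that maximizes $|\xi-c|/|\xi-z|$.*

*Proof.* The first search direction is the projection of $-\nabla\hat f(x^k)=(-q'(c),\,1-\ell(x^k))$ onto $\{d:d_2\ge0\}$, namely $(-q'(c),0)$. The constraint enters the working set, so the remaining problem is univariate. The constraint is linear and is satisfied at both points, so it does not contribute to $\rho$.

By Lemma 3.1, replacing some $p^i$ has $\sigma=0$. Replacing a node $\xi\neq c$, with $w$ the third node, has

$$
|\sigma|\,|\xi-c|^4=\left[\frac{|z-c|\,|z-w|\,|\xi-c|}{|\xi-w|}\right]^2 .
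$$

Comparing this value with the one obtained by exchanging $\xi$ and $w$ gives the result. ∎

Thus, if both other nodes are behind the iterate, the farther one is dropped. If exactly one lies beyond $z$, that one is dropped. If both lie beyond $z$, the nearer one is dropped.

We will steer the method through the value of $f_1(z)$. The *vertex* of a strictly convex quadratic is its minimizer. The vertex of a nonconstant affine function is $\pm\infty$, in its direction of descent.

**Lemma 3.3.** *Let $q$ have the vertex $V$, and let $w\neq c$ be the node that is retained. For any $V^+$ on the same side of $(w+c)/2$ as $V$, there is a unique value $f_1(z)$ for which $q^+$ has the vertex $V^+$. For this value,*

$$
\rho=\frac{c+z-2V^+}{w+c-2V^+}\cdot\frac{w+c-2V}{c+z-2V}, \tag{3.3}
$$

*where a fraction with an infinite vertex equals one.*

*Proof.* A quadratic with leading coefficient $\kappa>0$ and vertex $V$ has the divided differences $q[\alpha,\beta]=\kappa(\alpha+\beta-2V)$. The condition $q^+[w,c]=q[w,c]$ determines $\kappa^+>0$, and $\rho=q^+[c,z]/q[c,z]$. The affine cases are immediate. ∎

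### 3.3 Geometry steps

**Lemma 3.4.** *Consider a geometry step that removes $p^1$ from an axial state, with the constraint in the working set. Define*

$$
\Theta=2(a_1-a_2)(c-a_2)-(t_1-t_2)t_2,\qquad \varsigma=\max_{i}\frac{|t_i|}{\|p^i-x^k\|}.
$$

*If*

$$
(t_1-t_2)\,\Theta<0\qquad\text{and}\qquad \varsigma\,\big(\|p^2-x^k\|+\bar\Delta\big)<|c-a_2|, \tag{3.4}
$$

*then the new point is $(c,-\bar\Delta)$, the iterate does not change, and the state remains axial.*

*Proof.* The polynomial $L$ vanishes at three points of the axis, so it is $x_2$ times an affine function that vanishes at $p^2$. If the gradient of this function is $(u,v)$, then $\|\nabla^2L\|_{\mathsf F}^2=2u^2+4v^2$. Minimizing this quantity subject to $L(p^1)=1$ shows that $L$ is a nonzero multiple of

$$
x_2\,\big[2(a_1-a_2)(x_1-a_2)+(t_1-t_2)(x_2-t_2)\big].
$$

Hence $\nabla L(x^k)$ is vertical, and $L(c,t)$ is proportional to $t\,[\Theta+(t_1-t_2)t]$. By the first inequality in (3.4), the Cauchy candidate is $(c,-\bar\Delta)$.

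By Lemma 3.1, the denominator of a candidate $y$ is proportional to $y_2^2\,[2(y_1-a_2)^2+(y_2-t_2)^2]$. This is at least $2\bar\Delta^2(c-a_2)^2$ for the Cauchy candidate. It is at most $2\varsigma^2\bar\Delta^2(\|p^2-x^k\|+\bar\Delta)^2$ for the second candidate, and it is zero for the third, which lies on the axis. The Cauchy candidate is therefore selected. Finally, $f(c,-\bar\Delta)=f(x^k)+\bar\Delta$. ∎

### 3.4 What the update remembers

Let $\nabla\ell=(u,v)$, and assume that $a_1\neq a_2$. We define

$$
s=\frac{t_1-t_2}{a_1-a_2},\qquad b=\frac{\ell(p^1)-\ell(p^2)}{a_1-a_2},\qquad M=\frac{2v-su}{2+s^2},\qquad D=-t_2-s(c-a_2).
$$

Here $s$ is the slope of the line through $p^1$ and $p^2$, and $D$ is the depth of this line below the iterate. The interpolation conditions determine $b$. They leave $M$ free, and we call $M$ the *memory* of the model.

**Lemma 3.5.** *In an axial state,*

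$$
\ell(x^k)=MD+\ell(p^2)+b\,\frac{2(c-a_2)-st_2}{2+s^2}. \tag{3.5}
$$

*Replacing a node does not change $M$. Replacing an off-axis point, with $s^+$ the new slope, gives*

$$
M^+=\frac{2v-s^+u}{2+(s^+)^2}=\frac{1}{2+(s^+)^2}\left[(2+ss^+)M+\frac{2(s-s^+)}{2+s^2}\,b\right]. \tag{3.6}
$$

*The first equality in (3.6) remains valid if the old points have the same abscissa.*

*Proof.* Since $u+sv=b$, we have

$$
(u,v)=M\,(-s,1)+\frac{b}{2+s^2}\,(2,s),
$$

which gives (3.5). The nodes determine $q^+$. Hence (R1) minimizes $(u^+-u)^2+2(v^+-v)^2$ subject to $u^++s^+v^+=b^+$. The change of $(u,v)$ is then a multiple of $(2,s^+)$, so it leaves $2v-s^+u$ unchanged. Both assertions follow. ∎

The example rests on this lemma. Suppose that the two off-axis points are $\mathcal O(\delta)$ from each other and from the axis, while the iterate is far away. An extrapolation error $e$ of $q$ then produces $b$ of order $e/\delta^2$. A geometry step turns this $b$ into memory. By (3.5), the memory spoils the normal derivative for as long as $MD\gg1$.

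## 4 Convergence to a non-KKT point

**Theorem 4.1.** *There is a coercive function $f\in C^\infty(\mathbb R^2)$ such that COBYQA, applied to (3.1) with $x^0=0$ and $\Delta^0=1$, behaves as follows.*

1. *If $\delta^\infty=0$, then $\Delta^k\to0$ and the iterates converge to a point $x^*$. All these points lie on the axis, and $\nabla f(x^k)=\nabla f(x^*)=(0,-1)$. Hence the gradient of the Lagrangian has norm at least one at each of them, for every nonnegative multiplier.*
2. *If $\delta^\infty=10^{-i}$ for an integer $i\ge0$, then COBYQA stops by (R5) and returns one of these iterates.*
3. *Whenever $\delta$ is reduced, $\mathcal Y$ is a translate of $\delta$ times one fixed poised set. At these moments, $\partial\hat f/\partial x_2(x^k)\ge C\delta^{-1/2}$ and $\|\nabla^2\hat f\|_{\mathsf F}\ge C\delta^{-3/2}$ for a constant $C>0$.*

We build the example with $\Delta^0=10^{-J}$, where $J$ is large, and rescale it at the end. The values of $f_1$ are prescribed one trial point at a time. Section 4.4 shows that they come from a smooth function.

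*Level* $j\ge J$ is the part of the run that we associate with the resolution $10^{-j}$. In this level, we write

$$
\delta=10^{-j},\qquad F=\delta^{1/2},\qquad \varepsilon=0.6^{(j-1)^2}.
$$

Asymptotic notation refers to $j\to\infty$, with constants independent of $J$, and $\mathcal O^*$ also hides factors polynomial in $j$. A quantity is *negligible* if it is $\mathcal O(\delta^m)$ for every $m$, as $\varepsilon$ is.

We take for $f_2$ a smooth convex function with $f_2(t)=-t$ for $t\le10^{-J}/2$ and $f_2(10^{-J})=100\cdot10^{-J/2}$.

Sections 4.1 and 4.2 describe the run under two claims.

**(C1)** We have $\ell(x^k)>1$ whenever a trial step is computed.

**(C2)** Every geometry step removes the stated point and satisfies (3.4).

Section 4.3 verifies each instance of these claims from the preceding part of the run, which completes an induction on the iterations.

### 4.1 Two elementary moves

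An axial state is *straight with parameters* $(h,g)$ if $q$ is affine with slope $-g<0$, the iterate is the rightmost node, the nearest other node is at distance $h$, and $\Delta=2h$. The next step is then $\sqrt2h$ to the right.

*Cruising.* Set $f_1(z)=q(z)$. Then $\rho=1$, and the new state is straight with parameters $(\sqrt2h,g)$.

*Braking.* Let $\mu\in(1/\sqrt2,1)$, and choose $V^+=z+\mu h$. By (3.3),

$$
\rho=\frac{\sqrt2+2\mu}{1+2\sqrt2+2\mu}\in(0.5,\,0.6),
$$

so that $\Delta^+=\sqrt2h$. The next step has length $\mu h\in(\Delta^+/2,\Delta^+/\sqrt2)$. For this step, choose the vertex $+\infty$. Its ratio is $(\sqrt2+2\mu)/\mu>1$, and the state becomes straight with parameters $(\mu h,\rho g)$. The radius exceeds $1.4\delta$ wherever we use this move.

### 4.2 Description of one level

Level $j>J$ starts from a state with the following properties.

**(A1)** The state is straight with parameters $(5.01\delta,g)$, where $g\le\varepsilon$.

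**(A2)** The off-axis points are $U=(a,-\delta)$ and $P=(a+\omega\delta,-10\delta)$, where $\omega=7.1(1+\sqrt2)\approx17.14$, and $c=a+5.01\delta$. The values of $f_1$ at $a$, $a+\omega\delta$, and $c$ differ by at most $\varepsilon$.

**(A3)** The memory satisfies $M\ge10^{-4}\delta^{-3/2}$.

Level $J$ starts from the initial set, with $a=0$, $U=(0,-\delta)$, and $P=(0,\delta)$. We set $f_1(\xi)=-\varepsilon\xi$ at the three nodes and at the first trial point. The state is then straight with parameters $(\delta/\sqrt2,\varepsilon)$.

#### Stage 1: expansion

Cruising multiplies the step length by $\sqrt2$. Let $h$ be the first length in this progression that is at least $j^{-4}$. We cruise up to and including the step of length $h/2$.

#### Stage 2: a drop and a failure

The next step has length $h/\sqrt2$, and we let $f_1$ decrease by $F$ along it. Then $\rho>1$, $\Delta^+=\sqrt2h$, and $q$ is concave. Summing the steps shows that the new iterate satisfies

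$$
c-a=(1+\sqrt2)h+\mathcal O(\delta). \tag{4.1}
$$

The following trial point is $c+h$. We choose its value so that

$$
q(\xi)=f_1(c)+\kappa\,(\xi-c)(\xi-c-0.8h),\qquad \kappa=\frac{F}{(0.5+0.4\sqrt2)h^2}. \tag{4.2}
$$

This quadratic does take the value $f_1(c)+F$ at the node $c-h/\sqrt2$. The step fails, and $\Delta^+=h/\sqrt2$. A geometry step **G1** replaces $U$ with

$$
R=\big(c,\,-h/(10\sqrt2)\big).
$$

The next step is $0.4h$, which lies between $\Delta^+/2$ and $\Delta^+/\sqrt2$. We choose the vertex $+\infty$. The ratio exceeds one, and the state becomes straight with parameters $(0.4h,\sqrt2F/h)$.

#### Stage 3: contraction

We brake $j^2$ times with $\mu=(30\sqrt2\,\delta/h)^{1/j^2}$, which tends to one as $j\to\infty$. The distance traveled is between $10h$ and $\mathcal O(j^{-2})$. The final state is straight with parameters $(12\sqrt2\,\delta,g)$, where $g\le0.6^{j^2}\sqrt2F/h$.

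#### Stage 4: reduction of the resolution

In this stage, lengths are measured in units of $\delta$, and the origin is placed so that $c=-24$. Let $w_0=-24-12\sqrt2$ and

$$
\begin{aligned}
z_4&=-4.73+2.27\sqrt2\approx-1.5197, & z_5&=z_4+2\approx0.4803, & z_6&=z_5+2\sqrt2\approx3.3087,\\
z_8&=z_6-0.71\approx2.5987, & z_9&=z_8-0.71\sqrt2\approx1.5946, & z_{11}&=z_9+0.501\approx2.0956.
\end{aligned}
$$

Table 4.1 lists the eleven trial points. In each row, we choose $V^+$, which becomes $V$ in the next row; initially, $V=+\infty$. The other entries follow from Lemma 3.2, formula (3.3), and (R4).

The hypothesis of Lemma 3.3 holds in every row. The closest case is row 10, where $(z_8+z_9)/2\approx2.0966>z_{11}$.

**Table 4.1:** The last stage of a level

| Row | $\Delta$ | $c$ | $w$ | $z$ | $V^+$ | $\rho$ | $\Delta^+$ | Followed by |
|---|---|---|---|---|---|---|---|---|
| 1 | $24\sqrt2$ | $-24$ | $w_0$ | $0$ | $-7$ | $0.196$ | $24$ | short step, **G2** |
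| 2 | $12$ | $0$ | $w_0$ | $-7$ | $-4.73$ | $0.301$ | $7$ | short step, **G3** |
| 3 | $3.5$ | $-7$ | $w_0$ | $-4.73$ | $+\infty$ | $17.0$ | $4.54$ | |
| 4 | $4.54$ | $-4.73$ | $-7$ | $z_4$ | $z_5$ | $0.568$ | $2.27\sqrt2$ | |
| 5 | $2.27\sqrt2$ | $z_4$ | $-4.73$ | $z_5$ | $+\infty$ | $3.61$ | $4$ | |
| 6 | $4$ | $z_5$ | $z_4$ | $z_6$ | $5$ | $0.563$ | $2\sqrt2$ | |
| 7 | $2\sqrt2$ | $z_6$ | $z_5$ | $5$ | $z_8$ | $<0$ | $\sqrt2$ | **G4** |
| 8 | $\sqrt2$ | $z_6$ | $5$ | $z_8$ | $-\infty$ | $4.38$ | $1.42$ | |
| 9 | $1.42$ | $z_8$ | $z_6$ | $z_9$ | $1$ | $0.561$ | $1$ | |
| 10 | $1$ | $z_9$ | $z_8$ | $1$ | $z_{11}$ | $<0$ | $1$ | $\delta^+=0.1$, **G5** |
| 11 | $1$ | $z_9$ | $1$ | $z_{11}$ | $+\infty$ | $3.19$ | $1.002$ | |

The four geometry steps are as follows.

- **G2** replaces $P$ with $S_1=(0,-1.2)$.
- **G3** replaces $R$ with $S_2=(-7,-1)$.
- **G4** replaces $S_2$ with $S_3=(z_6,-1)$.
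- **G5** replaces $S_1$ with $S_4=(z_9,-0.1)$.

After the replacement in row 10, the interpolation set is

$$
\{(1,0),\ (z_9,0),\ (z_8,0),\ S_1,\ S_3\}. \tag{4.3}
$$

The nodes are within $1.005$ of the iterate. The squared distances from the iterate to $S_1$ and $S_3$ are approximately $3.983$ and $3.938$. Hence (R5) reduces the resolution, and $S_1$ is the farthest point. No other step of the level has both $\Delta=\delta$ and $\rho\le0.1$.

All slopes in Table 4.1 are fixed multiples of the initial slope $g$. Since $F/h\to0$, the state after row 11 satisfies (A1) and (A2) for level $j+1$, with $U=S_4$ and $P=S_3$. Property (A3) is proved below.

### 4.3 Verification of the claims

**Lemma 4.1.** *If $J$ is large enough, then (C2) holds.*

*Proof.* The constraint is in the working set by (C1) for the latest trial step. In each case, $p^1$ denotes the point that we claim is removed.

*Step G1.* The nodes are within $h$ of the iterate. By (4.1), the point $U$ is the farthest; for $j=J$, this is the tie mentioned in Section 2. If $j>J$, then $t_1-t_2=9\delta$ and $\Theta=-2\omega\delta(c-a_2)+90\delta^2<0$. If $j=J$, then $t_1-t_2=-2\delta$ and $\Theta=2\delta^2$. In both cases, $\varsigma=\mathcal O(\delta/h)$, so (3.4) holds.

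*Step G2.* The iterate is at least $10h$ to the right of $R$, which is more than $2h$ to the right of $P$. The depth of $R$ is below $h/14$. Hence $P$ is the farthest point, $t_1-t_2>0$, $\Theta<0$, and $\varsigma\le1/140$. These facts give (3.4).

*Steps G3 to G5.* The farthest points are $R$, $S_2$, and $S_1$, respectively. The following values, in units of $\delta$, give (3.4). For G3, we use again that the horizontal distance from $R$ to $S_1$ is at least $140$ times the depth of $R$.

| Step | $t_1-t_2$ | $\Theta$ | $\varsigma$ | $\lVert p^2-x^k\rVert+\bar\Delta$ | $\lvert c-a_2\rvert$ |
|---|---|---|---|---|---|
| G3 | $<0$ | $>0$ | $<0.17$ | $<8.2$ | $7$ |
| G4 | $0.2$ | $<-46$ | $<0.35$ | $<4.6$ | $>3.3$ |
| G5 | $-0.2$ | $>11$ | $<0.61$ | $<2.1$ | $>1.7$ |

In all five cases, the farthest point is far enough for (R3) or (R6) to invoke the geometry step. ∎

**Lemma 4.2.** *If $J$ is large enough, then (C1) holds. Moreover, $M\ge0.01F/\delta^2$ from G1 to the end of the level, so that (A3) holds at the next level.*

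*Proof.* We follow the level in order.

*Up to G1, for $j>J$.* The off-axis points are $U$ and $P$. Hence $M$ is constant and

$$
s=-\frac9\omega\approx-0.525,\qquad D\ge\delta,\qquad b=\frac{e(U)-e(P)/10}{\omega\delta^2}.
$$

While $q$ is affine, $e(U)$ and $e(P)$ are negligible. Then (3.5) and (A3) give $\ell(x^k)\ge10^{-4}\delta^{-1/2}-o(1)$.

After the drop in Stage 2, evaluating the concave interpolant at the distance (4.1) shows that both residuals equal $(1+\sqrt2+o(1))F$. The last term of (3.5) is then positive and of exact order $Fh/\delta^2$. It dominates $\ell(P)=\mathcal O(F/\delta)$, so (C1) holds again.

After the failure, (4.1) and (4.2) show that both residuals equal

$$
\left[1-\frac{(1+\sqrt2)(1.8+\sqrt2)}{0.5+0.4\sqrt2}+o(1)\right]F\approx-6.28F,
$$

so that $b\approx-0.33F/\delta^2$. No trial step is computed from this model, because G1 comes first. The new slope is $s^+\approx-0.029$. Thus $b$ and $s-s^+$ are both negative. Since $M>0$, formula (3.6) gives

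$$
M^+\ge0.07F/\delta^2. \tag{4.4}
$$

*Up to G1, for $j=J$.* Let $e_0=f_1(0)-q(0)$. By (3.2), we have $\ell(U)=-e_0/\delta$ and $\ell(P)=(e_0+100F+\delta)/\delta$. These conditions do not involve $u$, so (R1) keeps $u=0$. On the axis, therefore, $\ell=(100F+\delta)/(2\delta)>1$.

After the failure, $e_0\approx-6.28F$ as above. Hence $v=(2e_0+100F+\delta)/(2\delta^2)\ge43F/\delta^2$, and the first equality in (3.6) gives (4.4).

*From G1 to G2.* In the $i$th braking move, the slopes are $\mathcal O(0.6^iF/h)$ and the node spacings are at least $0.4\mu^ih$. Since $\mu>0.6$, the derivatives $q'(c)$ and $q''$ remain $\mathcal O^*(F)$. The same bound holds for (4.2) and in Stage 4. All distances are at most one, and $f_1$ varies by $\mathcal O(F)$ in the level. Hence $e(P)$ and $e(R)$ are $\mathcal O^*(F)$.

It follows that $\ell(R)=\mathcal O^*(F)$ and $b=\mathcal O^*(F/\delta)$. On the other hand, $D\ge h/15$. By (3.5) and (4.4),

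$$
\ell(x^k)\ge\frac{0.07Fh}{15\,\delta^2}-\mathcal O^*(F/\delta)>1 .
$$

*From G2 onward.* The residuals at the points $S_i$ are negligible, and $e(R)=\mathcal O^*(F)$. Hence $b=\mathcal O^*(F)$ after G2. Every slope $s$ in the level, from G1 onward, satisfies $|s|\le0.6$. Therefore, (3.6) gives $M^+\ge\frac23M-|b|$ at each of G2 to G5. Each of these values of $b$ is $o(F/\delta^2)$, so $M\ge0.01F/\delta^2$ throughout.

Finally, Table 4.1 shows that $D\ge\delta$ between G2 and G5, and that $D=\delta/10$ in row 11. By (3.5),

$$
\ell(x^k)\ge10^{-3}\delta^{-1/2}-o(1). \tag{4.5}
$$

This proves (C1). Property (A3) follows from $0.01\cdot10^{-3/2}>10^{-4}$. ∎

### 4.4 Proof of Theorem 4.1

Level $j$ has length $\mathcal O(j^{-2})$, and the levels progress to the right. Hence the abscissae of the evaluated points accumulate only at their finite supremum $\xi^*$. The prescribed values converge as well, because $\sum_j10^{-j/2}<\infty$. Geometry steps reuse the abscissa of an iterate, so they require no new value of $f_1$.

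Consider two neighboring abscissae at distance $\gamma$, whose values differ by $\eta$ in absolute value. We claim that $\eta/\gamma^m\to0$ near $\xi^*$ for every $m$. There are three cases.

1. *Stage 4 of level $j$ and Stage 1 of level $j+1$.* In the units of Table 4.1, the points that follow row 11 are approximately $2.804$, $3.806$, $5.223$, $7.227$, and so on. Comparing them with the table shows that $\gamma\ge0.2\delta$. Moreover, $\eta$ is negligible.
2. *Stage 2.* The rejected point $c+h$ lies between two points of Stage 3, the first at $c+0.4(1+\sqrt2)h\approx c+0.966h$ and the second beyond $c+1.24h$. Hence $\gamma\ge0.03h\ge0.03j^{-4}$ and $\eta=\mathcal O(F)$.
3. *The $i$th braking move of Stage 3.* Apart from the previous case, $\gamma\ge0.4\mu^ih$ and $\eta=\mathcal O(0.6^iF)$. For fixed $m$ and large $j$, we have $\mu^m\ge0.6$, so that $\eta/\gamma^m=\mathcal O(Fj^{4m})$.

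In particular, the trial points are distinct, so the prescribed values are consistent.

Let $\chi:[0,1]\to[0,1]$ be a smooth function with $\chi(0)=0$ and $\chi(1)=1$, all of whose derivatives vanish at both ends. Between neighboring abscissae $\xi<\xi'$, define

$$
f_1(t)=f_1(\xi)+[f_1(\xi')-f_1(\xi)]\,\chi\!\left(\frac{t-\xi}{\xi'-\xi}\right).
$$

By the claim, all derivatives of $f_1$ tend to zero at $\xi^*$. We extend $f_1$ smoothly and coercively to the left of the first abscissa and to the right of $\xi^*$. Then $f$ is smooth and coercive, and COBYQA follows the prescribed run.

The iterates converge to $x^*=(\xi^*,0)$, and $\Delta=\mathcal O(j^{-4})$ in level $j$. Since $f_1'$ vanishes at all the prescribed abscissae and at $\xi^*$, the first assertion follows.

With $\delta^\infty=10^{-J-i}$, the run is the same until row 10 of level $J+i$, where it stops. The best feasible point evaluated is then the current iterate, which is the point returned [14, § 7.1.3]. This gives the second assertion.

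The set (4.3) is poised by Lemma 3.1, and $\|\nabla^2\hat f\|_{\mathsf F}\ge|M|$. The third assertion thus follows from Lemma 4.2 and (4.5).

Finally, the rules of Section 2 are invariant under scaling. Replacing $f$ with $x\mapsto10^Jf(10^{-J}x)$ gives $\Delta^0=1$ and preserves the gradients. ∎

### 4.5 Concluding remarks

The failure is due to the memory of the model. On the set (4.3), the data differ negligibly from those of an affine function with gradient $(0,-1)$. The gradient of the least Frobenius norm interpolant therefore tends to the true gradient, while the normal derivative of the updated model tends to $+\infty$. A test of $\Lambda$-poisedness before each reduction of $\delta$ would accept all these sets, as soon as $\Lambda$ exceeds a fixed constant. Every accepted step has $\rho>0.19$, so the acceptance of small decreases plays no role either.

Level $j$ takes $\mathcal O(j^2)$ iterations. Hence, along a subsequence, the model Hessians grow at least like $\exp(Ck^{1/3})$ for some $C>0$. This is faster than any power of $k$.

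For a fixed $\delta^\infty$, the failure is stable. The run is finite, and all its decisions come from strict inequalities, except the initial tie, which does not depend on $f$. Any sufficiently small $C^1$ perturbation of $f$ on a compact neighborhood of the run therefore leads to a nearby run. In particular, for the value $\delta^\infty=10^{-6}$ used in [14], there is a polynomial objective function on which COBYQA stops regularly at a point whose KKT residual exceeds $0.99$.

## 5 Nontermination in the unconstrained case

The second example has exact quadratic interpolation, and hence no memory. It exploits the fact that COBYQA does not require its decreases to be large relative to $\delta$.

**Theorem 5.1.** *There are a coercive function $f\in C^\infty(\mathbb R)$ and a starting point such that COBYQA, with $\Delta^0=1$, never reduces $\delta$ and never stops. The iterates have six cluster points, and $f'$ is nonzero at each of them.*

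*Proof.* The replacement rule of Lemma 3.2 and Lemma 3.3 hold here as well, and the step length is now bounded by $\Delta$. For $i\ge0$, define

$$
u_i=2^{-i},\qquad s_i=0.6+\frac{u_i}{100},\qquad \alpha_i=u_i\,\frac{2-2\sqrt2\,s_i}{1+2s_i}.
$$

Half-cycle $i$ starts at an iterate $T_i$, with $\Delta=\delta=1$. In the coordinate $\xi=(-1)^i(x-T_i)$, the nodes are $-1$, $0$, and $\sqrt2$. Their values are $f(T_i)+u_i$, $f(T_i)$, and $f(T_i)+\alpha_i$, so the model has the vertex $s_i$. Four evaluations follow.

1. The trial point is $s_i$, and it replaces $\sqrt2$. We assign it the value $f(T_i)-u_is_i$, which makes the model affine. The ratio exceeds one and $2s_i<1.4$, so that $\Delta$ remains one.
2. The trial point is $s_i+1$, with the value $f(T_i)-u_i(s_i+1)$. Then $\rho=1$ and $\Delta^+=\sqrt2$.
3. The trial point is $s_i+1+\sqrt2$, which we call $T_{i+1}$. We let $f$ decrease by $\alpha_{i+1}$, so that $\rho=\alpha_{i+1}/(\sqrt2u_i)\in(0,0.1)$. The point is accepted and $\Delta^+=1$. The resolution is not reduced, because $\Delta$ was larger than $\delta$.
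4. The node $s_i$ is at distance $1+\sqrt2>2$, so a geometry step removes it. Its Lagrange polynomial vanishes at $s_i+1$ and at the iterate. All three candidates therefore equal $s_i+2+\sqrt2$. We assign this point the value $f(T_{i+1})+u_{i+1}$.

This is the start of half-cycle $i+1$. To enter the cycle, take $x^0=T_0+s_0-1$, and let the three initial values lie on the affine model obtained in Step 1 for $i=0$. The run then begins with Step 2.

It remains to construct $f$. Let $\tau_i=0$ for even $i$ and $\tau_i=1.6+\sqrt2$ for odd $i$. With a suitable origin,

$$
T_i=\tau_i-(-1)^i\,\frac{u_i}{150}.
$$

The points with $\xi=-1$, $0$, $s_i$, and $s_i+1$, for the two parities of $i$, form eight sequences. Their limits are

$$
-1,\quad 0,\quad 0.6,\quad 1.6,\quad 2.6+\sqrt2,\quad 1.6+\sqrt2,\quad 1+\sqrt2,\quad \sqrt2.
$$

These limits are more than $0.18$ apart. Each term differs from its limit by a fixed nonzero multiple of $u_i$, which is less than $0.01$ in absolute value.

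The decrease in half-cycle $i$ is $u_i(1+s_i)+\alpha_{i+1}=G(u_i)$, where $G$ is a rational function that is analytic on $\{|u|<10\}$. It satisfies $G(0)=0$ and $G'(0)>1.6$. We normalize $f$ so that $f(T_i)=H(u_i)$, where $H(u)=\sum_{m\ge0}G(2^{-m}u)$. This function is analytic on the same disc, and $H'(0)>3.2$.

The values at the four kinds of points are analytic functions of $u_i$. Their derivatives at zero are $H'(0)+1$, $H'(0)$, $H'(0)-0.6$, and $H'(0)-1.6$, none of which vanishes. Within $0.01$ of each limit, we define $f$ by the corresponding function, with $u$ expressed as an affine function of $x$. The points $x^0$ and $x^0-1$ lie outside these intervals. Any smooth coercive extension that takes the prescribed values at these two points completes the construction. The six limits that correspond to $\xi=0$, $s_i$, and $s_i+1$ are the cluster points of the iterates. ∎

## 6 Conclusion and future research directions

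### 6.1 Conclusion

We showed that COBYQA, as specified in [14], admits no general convergence or complexity theorem for smooth problems. It can converge to a non-KKT point in the presence of a single linear constraint, and it can cycle forever without constraints. The first failure originates in the symmetric Broyden update, whose errors can grow without bound and survive on well-poised interpolation sets. These are worst-case statements, and they do not conflict with the good numerical performance reported in [14].

### 6.2 Future research directions

1. Section 3 depends little on how the trust-region radius is managed, but Table 4.1 is tailored to the rules of [14]. We make no claim about LINCOA or about later releases of COBYQA, whose rules differ.
2. Both objective functions are nonconvex, and Theorem 4.1 needs a constraint. We do not know whether COBYQA or NEWUOA can fail on a convex function, or converge to a nonstationary point without constraints.
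3. Comparing the current model with the least Frobenius norm model before each reduction of $\delta$ detects the first failure at no cost in function evaluations. A sufficient decrease condition would interrupt the second. It would be useful to know whether these two safeguards alone make the method convergent.
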